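# On Nondegeneracy and the Order of Semismoothness for Maximum Eigenvalue Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh and Meng proved that the proximal mapping of the maximum eigenvalue of an affine matrix pencil is strongly semismooth under nondegeneracy, a condition on the compression of the pencil to its top eigenspace. We prove a converse in two or more variables, away from the finitely many points where the subdifferential has interior. There, every degenerate compression comes from a pencil whose order of semismoothness is at most 1/3. If the subdifferential has codimension at least two, a degenerate compression guarantees no positive order. For double eigenvalues we determine the guaranteed order completely: it is 1, 1/3 or 0. Every rational number in (0,1) is an exact order in two variables, and projections onto three-dimensional spectrahedra can have arbitrarily small order. For $m\ge2$ variables and matrices of size $n\ge 8m^3$, the worst order is $n^{-\Theta(m)}$.

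**Key words:** Maximum eigenvalue functions, Moreau–Yosida regularization, nondegeneracy, order of semismoothness, spectrahedra.

## 1. Introduction

Let $A(x)=A_0+\mathcal A(x)$ be a pencil of real symmetric matrices, where $\mathcal A:\mathbb R^m\to S^n$ is linear. We study the proximal mapping

$$P(y)=\operatorname*{argmin}_{x\in\mathbb R^m}\ \{f(x)+\tfrac12\|x-y\|^2\},\qquad f(x)=\lambda_{\max}(A(x)), \tag{1}$$

and the projection $\Pi_\Omega$ onto the spectrahedron $\Omega=\operatorname{epi}f$. The gradient of the Moreau–Yosida regularization of $f$ is $y-P(y)$. Changing the regularization parameter amounts to rescaling $A_0$ and the variables.

The order of semismoothness enters the local convergence rate of the generalized Newton method [15]. Building on [13], Goh and Meng [7, Theorems 5.1 and 5.2] showed that $P$ and $\Pi_\Omega$ are strongly semismooth under nondegeneracy, which is the transversality condition of Shapiro and Fan [17]. Without it, some positive order holds at each point by the work of Bolte, Daniilidis and Lewis [4]. For slices of a second-order cone, strong semismoothness needs no assumption [18]. On the other hand, Chen, Ma and Sun [5] constructed spectrahedral cones in $\mathbb R^{2\nu+1}$, $\nu\ge2$, whose projections have order at most $1/(2^\nu-1)$. They asked for conditions characterizing strong semismoothness, and for lower bounds on the order in terms of the matrix size.

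Those examples show that some hypothesis is needed. They do not show whether nondegeneracy can be weakened, or whether the order can be small in a fixed dimension. We address both questions.

Normalize the reference point to $\bar x=0$, with $f(0)=0$. Let the $r$ columns of $Q$ be an orthonormal basis of $\ker A_0$, and put

$$Lx=Q^T\mathcal A(x)Q,\qquad \mathcal L=\mathbb RI+\operatorname{rge}L,\qquad \mathcal U=\{x: Lx\in\mathbb RI\}. \tag{2}$$

We call $L$ the *compression* of the pencil. The nondegeneracy condition [7, (35)] says exactly that $\mathcal L=S^r$. The subspace $\mathcal U$ is the $\mathcal U$-space of [12]. Its dimension is the codimension of $\partial f(0)$, and

$$\dim\mathcal U=m+1-\dim\mathcal L. \tag{3}$$

A point with $\mathcal U=\{0\}$ is a *vertex*. The subdifferentials at distinct vertices have disjoint nonempty interiors, so the vertices form a countable semialgebraic set. Hence there are finitely many.

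In the spirit of Gould and Tolle's treatment of constraint qualifications [8], we ask which order $\omega(L)$ is guaranteed for all pencils with compression $L$. For $m\ge2$ and degenerate $L$, we prove

$$\omega(L)=0\quad\text{if }\dim\mathcal U\ge2,\qquad\qquad \omega(L)\le\tfrac13\quad\text{if }\dim\mathcal U=1,$$

with equality in the second case when $r=2$. Thus, for $m\ge2$ and away from vertices, the hypothesis of Goh and Meng is the weakest condition on the compression that yields their conclusion. Individual degenerate pencils, such as diagonal ones, may still behave well. The exclusion of vertices is necessary. We exhibit degenerate vertices with $\omega=1$ and with $\omega=0$, but we do not classify all vertices.

Section 2 gives two tests for the order of semismoothness. Section 3 proves the converse theorem, and Section 4 finds exact orders at double eigenvalues. Vertices are treated in Section 5 and the dependence on the matrix size in Section 6.

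## 2. Preliminaries

DEFINITION 2.1. Let $0<p\le1$. A locally Lipschitz mapping $F$ is *$p$-order semismooth* at $\bar y$ if it is directionally differentiable there and

$$F(y)-F(\bar y)-V(y-\bar y)=O(\|y-\bar y\|^{1+p}) \tag{4}$$

as $y\to\bar y$, uniformly over $V$ in Clarke's generalized Jacobian $\partial F(y)$. The case $p=1$ is *strong semismoothness*. With $o(\|y-\bar y\|)$ on the right, $F$ is *semismooth*.

By taking limits and convex combinations, it suffices to check (4) at points of differentiability, with $V=JF(y)$. We use three known facts.

- Locally Lipschitz semialgebraic mappings, such as $P$ and $\Pi_\Omega$, are semismooth [4].
- For such mappings, each directional derivative $F'(y;h)$ equals $Vh$ for some $V\in\partial F(y)$ [15, Lemma 2.2].
- The proximal mapping $P_\varphi$ of a closed proper convex function is a nonexpansive gradient mapping, and $P_\varphi(x+v)=x$ if and only if $v\in\partial\varphi(x)$ [16]. In particular, its generalized Jacobians are symmetric and have norm at most one.

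Write $\Delta^n=\{Z\in S^n:Z\succeq0,\ \operatorname{tr}Z=1\}$. Then

$$\partial f(x)=\{\mathcal A^*Z:\ Z\in\Delta^n,\ \operatorname{rge}Z\subseteq\ker(f(x)I-A(x))\}, \tag{5}$$

so $P^{-1}(0)=\partial f(0)=L^*(\Delta^r)$.

The spectral projection of $A(x)$ associated with its $r$ eigenvalues near zero is analytic in $x$ [10]. Applying it to $Q$ and orthonormalizing gives an analytic basis $Q(x)$. Hence, near the origin,

$$f(x)=\lambda_{\max}(M(x)),\qquad M(x)=Q(x)^TA(x)Q(x)=Lx+O(\|x\|^2). \tag{6}$$

DEFINITION 2.2. A *realization* of a linear mapping $L:\mathbb R^m\to S^r$ is a pencil, of any size, with $\lambda_{\max}(A_0)=0$ and compression $L$. The *guaranteed order* $\omega(L)$ is the supremum of those $p\in(0,1]$ such that, for every realization, $P$ is $p$-order semismooth at every point of $\partial f(0)$. It is zero if there is no such $p$.

Our first test compares a secant with the normal directions at its endpoint, as is done along a boundary curve in [5]. Put $\mathcal U_\varphi(x)=(\partial\varphi(x)-\partial\varphi(x))^\perp$.

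LEMMA 2.1. *Let $\varphi$ be closed, proper, convex and semialgebraic. Suppose that $P_\varphi(\bar y)=0$ and that $P_\varphi$ is $p$-order semismooth at $\bar y$. Then:*

(i) *$\operatorname{dist}(x,\mathcal U_\varphi(x))=O(\rho^{1+p})$ as $\rho:=\|x\|+\operatorname{dist}(\bar y,\partial\varphi(x))\to0$;*

(ii) *for each $h$, $P_\varphi(\bar y+th)=tP_\varphi'(\bar y;h)+O(t^{1+p})$ as $t\downarrow0$.*

*Proof.* (i) Let $\eta$ be the projection of $x$ onto $\mathcal U_\varphi(x)^\perp$. Take $v\in\operatorname{ri}\partial\varphi(x)$ near $\bar y$ and put $y=x+v$. Then $P_\varphi(y+s\eta)=x$ for small $s$, so $V\eta=0$ for some $V\in\partial P_\varphi(y)$. Since $V$ is symmetric,

$$\|\eta\|^2=\langle\eta,\,x-V(y-\bar y)\rangle\le c\,\|\eta\|\,\|y-\bar y\|^{1+p}.$$

Now let $v$ tend to the point of $\partial\varphi(x)$ nearest to $\bar y$.

(ii) The mapping $t\mapsto P_\varphi(\bar y+th)/t$ is locally Lipschitz for $t>0$. By (4), its derivative is $O(t^{p-1})$ almost everywhere. Integration gives the claim. □

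The second test works on the graph of $\partial f$, following the viewpoint of [6]. A vector $(\dot x,\dot v)$ is *admissible* at $(x,v)\in\operatorname{gph}\partial f$ if it is a linear combination of initial velocities of curves in $\operatorname{gph}\partial f$ starting at $(x,v)$.

LEMMA 2.2. *Let $\bar y\in\partial f(0)$. Suppose that each $(x,v)\in\operatorname{gph}\partial f$ with $\rho:=\|x\|+\|v-\bar y\|$ small has an admissible vector*

$$(\dot x,\dot v)=(x,v-\bar y)+O(\rho^{1+p}).$$

*Then $P$ is $p$-order semismooth at $\bar y$.*

*Proof.* Let $P$ be differentiable at $y$, and put $x=P(y)$, $v=y-x$. Then $\rho=O(\|y-\bar y\|)$. Differentiating $P(x+v)=x$ along curves in the graph gives $JP(y)(\dot x+\dot v)=\dot x$ for every admissible vector. Since $\|JP(y)\|\le1$, we obtain $x-JP(y)(y-\bar y)=O(\rho^{1+p})$. □

## 3. Degenerate Compressions

All our realizations have the form

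$$A(x)=\begin{pmatrix}Lx&B(x)^T\\ B(x)&T(x)-I\end{pmatrix}, \tag{7}$$

where $B$ and $T$ are linear and $T(x)$ is symmetric. Put $\Phi=B^T(I-T)^{-1}B$. For $(x,t)$ near the origin, the lower block of $tI-A(x)$ is positive definite, and its Schur complement is

$$\Gamma(x,t)=tI-Lx-(1+t)\,\Phi\Big(\frac{x}{1+t}\Big). \tag{8}$$

Moreover,

$$(tI-A(x))Y=\begin{pmatrix}\Gamma\\0\end{pmatrix},\qquad\text{where } Y=\begin{pmatrix}I\\((1+t)I-T(x))^{-1}B(x)\end{pmatrix}.$$

So $t=f(x)$ exactly when $\Gamma(x,t)$ is positive semidefinite and singular. The top eigenspace of $A(x)$ is then $Y\ker\Gamma$. Since the upper block of $Y$ is constant, differentiating $\Gamma=Y^T(tI-A)Y$ gives

$$J\Gamma(x,t)(d,\theta)=Y^T(\theta I-\mathcal A(d))Y. \tag{9}$$

### 3.1. CASE I: $\dim\mathcal U\ge2$

We shall make the top eigenvalue stay multiple along a cusp. The equations of the cusp are placed in directions orthogonal to $\mathcal L$, where the term $tI-Lx$ in (8) cannot cancel them. Encoding rational functions by Schur complements is a standard device; see, for example, [9].

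LEMMA 3.1. *Let $\mu_i$ be finitely many monomials of degrees $q_i\ge2$, and let $N_i\in S^r$. There are $B$ and $T$, with $T$ of size $2r\sum_i(q_i-1)$, such that*

$$\Phi=\phi I+\sum_i\epsilon_i\mu_iN_i .$$

*Here $\phi$ and the $\epsilon_i$ are analytic near $0$, depend only on variables occurring in the monomials, and satisfy $\phi(0)=0$, $\epsilon_i(0)=1$.*

*Proof.* Stacking the matrices $B$ and taking the direct sum of the matrices $T$ adds the functions $\Phi$. It therefore suffices to treat one matrix $N$ and one product $\mu=\ell_1\cdots\ell_q$ of coordinates.

Let $T_0\in S^{q-1}$ be tridiagonal, with zero diagonal and off-diagonal entries $\ell_2,\dots,\ell_{q-1}$. Put

$$b_\pm=\tfrac12(\ell_1e_1\pm\ell_qe_{q-1}),\qquad \phi_\pm=b_\pm^T(I-T_0)^{-1}b_\pm .$$

Cramer's rule gives $\phi_+-\phi_-=\mu/\det(I-T_0)$. Choose $\kappa$ with $\kappa I\pm N\succeq0$. The two pairs $B_\pm=b_\pm\otimes(\kappa I\pm N)^{1/2}$, $T_\pm=T_0\otimes I$ together give

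$$\Phi=\kappa(\phi_++\phi_-)I+(\phi_+-\phi_-)N.\qquad\square$$

For a unit vector $e\in\mathbb R^m$, let $K(e)$ be the top eigenspace of $Le$. Define the linear spaces

$$E(e)=\{x:\ K(e)\text{ lies in an eigenspace of }Lx\},$$
$$\mathcal N(e)=\{N\in\mathcal L^\perp:\ \operatorname{rge}N\subseteq K(e)\}.$$

PROPOSITION 3.1. *Let $1\le j\le\min\{\dim E(e)-1,\dim\mathcal N(e)\}$, let $a<b<2a$ be positive integers, and put $p=(b-a)/a^j$. Then $L$ has a realization of size at most $r+4rj(b-1)$ with the following property. Whenever $\bar y=L^*Z$ with $Z\in\Delta^r$ and $\operatorname{rge}Z\subseteq K(e)$, the mapping $P$ has no order greater than $p$ at $\bar y$. The same holds for $\Pi_\Omega$ at $\lambda(\bar y,-1)$, for every $\lambda\ge0$.*

*Proof.* Choose orthonormal coordinates $x_0,\dots,x_{m-1}$ whose first axis is $e$ and whose first $j+1$ axes lie in $E(e)$. Choose orthonormal $N_1,\dots,N_j\in\mathcal N(e)$. Lemma 3.1 gives a realization (7) of the stated size with $\Phi=\phi I+\sum_i g_iN_i$, where

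$$g_1=\epsilon_1x_1^a-\epsilon_1'x_0^b,\qquad g_i=\epsilon_ix_i^a-\epsilon_i'x_{i-1}x_0^{a-1}\quad(2\le i\le j).$$

Chains of this kind are familiar from examples for Łojasiewicz exponents [11].

*Step 1: the cusp.* Substitute

$$x_0=\sigma^{a^j},\qquad x_i=\xi_i\,\sigma^{a^j+(b-a)a^{j-i}}\quad(1\le i\le j),$$

and set the other coordinates to zero. After powers of $\sigma$ are cancelled, the equations $g_i=0$ become $\epsilon_i\xi_i^a=\epsilon_i'\xi_{i-1}$, with $\xi_0=1$. At $\sigma=0$, $\xi=(1,\dots,1)$, their Jacobian in $\xi$ is triangular with diagonal entries $a$. The implicit function theorem yields an analytic curve $\gamma(\sigma)\in E(e)$ on which every $g_i$ vanishes. As $\sigma\downarrow0$,

$$\frac{\gamma}{\|\gamma\|}\to e,\qquad \gamma_j\sim\gamma_0^{1+p},\qquad \frac{\gamma_j'}{\gamma_0'}=(1+p+o(1))\frac{\gamma_j}{\gamma_0}\to0 .$$

Let $\mathcal T_\sigma$ be the common null space of the $Jg_i(\gamma(\sigma))$. The $g_i$ depend only on $x_0,\dots,x_j$, and their Jacobian in $x_1,\dots,x_j$ is invertible for small $\sigma>0$. Hence the first $j+1$ coordinates of any $d\in\mathcal T_\sigma$ are proportional to those of $\gamma'$. In particular $d_j=(\gamma_j'/\gamma_0')d_0$, and so

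$$\operatorname{dist}(\gamma,\mathcal T_\sigma)\ge(p+o(1))\|\gamma\|^{1+p}. \tag{10}$$

*Step 2: transfer to $f$.* Since $\gamma\in E(e)$ and $\gamma/\|\gamma\|\to e$, the top eigenspace of $L\gamma$ is $K(e)$ for small $\sigma>0$. Put

$$\tau=\lambda_{\max}(L\gamma)+\phi(\gamma),\qquad (x,t)=\frac{(\gamma,\tau)}{1-\tau}.$$

Then $x/(1+t)=\gamma$ and $x=\gamma+O(\|\gamma\|^2)$. By (8),

$$\Gamma(x,t)=(1+t)\big(\lambda_{\max}(L\gamma)I-L\gamma\big).$$

Thus $t=f(x)$, and the top eigenspace of $A(x)$ is $YK(e)$.

Let $d$ be the projection of $x$ onto $\mathcal U_f(x)$. By (5), the quadratic form of $\mathcal A(d)$ takes a constant value $\theta=O(\|x\|)$ on the unit vectors of $YK(e)$. By (9), the quadratic form of $J\Gamma(x,t)(d,\theta)$ then vanishes on $K(e)$. This matrix is therefore orthogonal to each $N_i$. On the other hand, $N_i\perp\mathcal L$ gives the identity

$$\langle N_i,\Gamma(x,t)\rangle=-(1+t)\,g_i\big(x/(1+t)\big).$$

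Differentiating it, and using $g_i(\gamma)=0$, shows that $d-\theta\gamma\in\mathcal T_\sigma$. As $p<1$, (10) implies

$$\operatorname{dist}(x,\mathcal U_f(x))=\|x-d\|\ge(p+o(1))\|x\|^{1+p}. \tag{11}$$

*Step 3: conclusion.* We have $Y=Q+O(\|x\|)$, so

$$v=\mathcal A^*(YZY^T)/\operatorname{tr}(YZY^T)\in\partial f(x)$$

satisfies $v=\bar y+O(\|x\|)$. Lemma 2.1(i) and (11) prove the assertion about $P$.

For $\Pi_\Omega$, apply the same lemma to the indicator function of $\Omega$ at $(x,f(x))$. The normal cone there is $\mathbb R_+(\partial f(x)\times\{-1\})$. It contains $\lambda(v,-1)=\lambda(\bar y,-1)+O(\|x\|)$, and its orthogonal complement lies in $\mathcal U_f(x)\times\mathbb R$. So (11) applies again. □

THEOREM 3.1. *Let $L$ be degenerate with $\dim\mathcal U\ge2$, and let $0<p\le1$. Then $L$ has a realization for which $P$ is $p$-order semismooth at no point of $P^{-1}(0)$, and $\Pi_\Omega$ is $p$-order semismooth at no point of $\Pi_\Omega^{-1}(0)$. In particular, $\omega(L)=0$.*

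*Proof.* For a unit vector $e\in\mathcal U$, we have $K(e)=\mathbb R^r$, $E(e)=\mathcal U$ and $\mathcal N(e)=\mathcal L^\perp$. Apply Proposition 3.1 with $j=1$, $b=a+1$ and $a>1/p$. □

By (3), the theorem covers every degenerate $L$ when $m\ge r(r+1)/2$. Since failure occurs at every subgradient, adding strict complementarity or uniqueness of the multiplier does not help. The choice $m=r=2$, $L=0$ gives spectrahedra in $\mathbb R^3$ whose projections have arbitrarily small order.

### 3.2. CASE II: $\dim\mathcal U=1$

We need Barvinok's rank bound [1]: *if $1\le l\le r-2$ and an affine subspace of $S^r$ of codimension at most $\binom{l+2}2$ meets $S^r_+$ in a nonempty bounded set, then this set contains a matrix of rank at most $l$.*

LEMMA 3.2. *If $\mathbb RI\subsetneq\mathcal L\subsetneq S^r$, there are nonzero $W\in\mathcal L$ and $N\in\mathcal L^\perp$ which, in a suitable orthonormal basis, have the form*

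$$W=\begin{pmatrix}0&0\\0&W_2\end{pmatrix},\quad W_2\succ0,\qquad N=\begin{pmatrix}N_1&X^T\\X&0\end{pmatrix}. \tag{12}$$

*Proof.* Put $\delta=\dim\mathcal L^\perp$, and let $l$ be the largest integer with $\binom{l+1}2\le\delta$. Then $1\le l\le r-1$.

There is a nonzero $W\succeq0$ in $\mathcal L$ of rank at most $l$. If $l=r-1$, take $W=\lambda_{\max}(H)I-H$ for a nonscalar $H\in\mathcal L$. Otherwise apply Barvinok's bound to $\{W\in\mathcal L:\operatorname{tr}W=1\}$, which contains $I/r$ and has codimension $\delta+1\le\binom{l+2}2$.

Compression to $\operatorname{rge}W$ maps $\mathcal L^\perp$ into the matrices orthogonal to $W_2$. These form a space of dimension at most $\binom{l+1}2-1<\delta$. Take a nonzero $N$ in the kernel of this map. □

When $X\neq0$, the matrix $N$ has the pattern found by Pataki [14] in badly behaved semidefinite systems. We turn this pattern into a loss of order.

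THEOREM 3.2. *Let $m\ge2$, and let $L$ be degenerate with $\dim\mathcal U=1$. Then there are a realization and a point of $\partial f(0)$ at which $P$ has no order greater than $1/3$.*

*Proof.* By (3), $\dim\mathcal L=m\ge2$, so Lemma 3.2 applies. Write $W=\lambda I-Lw$. Then $w\notin\mathcal U$, and $K=\ker W$ is the top eigenspace of $Lw$.

If $X=0$, then $N\in\mathcal N(w/\|w\|)$, and $E(w/\|w\|)$ contains the plane $\mathcal U+\mathbb Rw$. Proposition 3.1 with $j=1$, $a=3$, $b=4$ proves the theorem.

Now let $X\ne0$. Let $H$ be the matrix obtained from $N$ by replacing $N_1$ with zero, and scale $N$ so that $H$ has spectral norm one. Let $\bar Z$ be the orthogonal projection onto $K$ divided by $\dim K$.

Subtracting $\langle L^*\bar Z,x\rangle I$ from a pencil leaves $\mathcal L$ and $\mathcal U$ unchanged and translates the argument of $P$. We may thus assume $L^*\bar Z=0$. Taking inner products with $\bar Z$ shows that $\mathcal U=\ker L$ and that $W=-Lw$, where we may take $w\perp\mathcal U$. Let $e$ be a unit vector in $\mathcal U$, and write $x=ue+x'$ with $x'\perp e$.

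In (7), take $T=0$ and $B(x)=uR$, where $R^TR=I+H$. Then $P(0)=0$, and (8) gives

$$f(x)=u^2+\lambda_{\max}(Lx'+u^2H)+O(\|x\|^3). \tag{13}$$

For small $t>0$, the point $x=P(3te)$ has norm at most $3t$ and minimizes

$$\Psi_t(x)=f(x)+\tfrac12\|x\|^2-3tu .$$

By (12), $\lambda_{\max}(-W+sH)=O(s^2)$. Comparison with the point $te+t^{4/3}w$ therefore gives

$$\Psi_t(x)\le-\tfrac32t^2+c_1t^{8/3}. \tag{14}$$

For a lower bound, fix a large $\kappa$. A Schur complement shows that, for all small $s\ge0$,

$$Z_s=\frac{\bar Z+sN+\kappa s^2I}{1+\kappa rs^2}\in\Delta^r.$$

We have $L^*Z_s=O(s^2)$ and $\langle H,Z_s\rangle\ge s/2$. Bounding the eigenvalue in (13) below by the inner product with $Z_s$ gives

$$\Psi_t(x)\ge\tfrac{3+s}2u^2-3tu+\tfrac12\|x'\|^2-c_2s^2\|x'\|-c_2t^3 .$$

For $s\le1$, the first two terms add up to at least $-\frac32t^2+\frac38st^2$. Together with (14), this yields

$$\tfrac38st^2+\tfrac12\|x'\|^2\le c_2s^2\|x'\|+c_3t^{8/3},$$

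with positive constants independent of $s$ and $t$.

The choice $s=0$ gives $\|x'\|=O(t^{4/3})$. The choice $s=\frac{16}3c_3t^{2/3}$ gives $\|x'\|\ge c_4t^{4/3}$ with $c_4>0$. Hence $x'$ has no expansion $t\xi+O(t^{1+p})$ with $p>1/3$. Lemma 2.1(ii) completes the proof. □

Combining Theorems 3.1 and 3.2 with [7, Theorem 5.2] gives the converse announced in the introduction.

COROLLARY 3.1. *Let $m\ge2$ and $\mathcal U\ne\{0\}$. The following are equivalent:*

(i) *$L$ is nondegenerate;*

(ii) *for every realization, $P$ is strongly semismooth at every point of $\partial f(0)$;*

(iii) *$\omega(L)>1/3$.*

## 4. Double Eigenvalues

We first show that the exponent in Theorem 3.2 is sharp.

THEOREM 4.1. *Let $r=2$. Then*

$$\omega(L)=\begin{cases}1&\text{if }L\text{ is nondegenerate or }m=1,\\ 1/3&\text{if }m=2\text{ and }\dim\mathcal U=1,\\ 0&\text{otherwise.}\end{cases}$$

*In the first two cases every realization has the stated order on $\partial f(0)$.*

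*Proof.* If $m=1$, Rellich's theorem [10] shows that $f$ agrees with an analytic function on each side of $0$. The same is then true of $P$ on each side of any $\bar y\in\partial f(0)$, so $P$ is strongly semismooth there.

By [7], (3) and Theorems 3.1 and 3.2, it remains to establish the order $1/3$ when $m=2$ and $\dim\mathcal U=1$. We use Lemma 2.2 and its notation.

By (6), $f=g_0+\|g\|$ near $0$, where $g_0$ and $g=(g_1,g_2)$ are analytic, $g(0)=0$, and $Jg(0)$ has rank one. After rotating $g$, we may assume $\nabla g_2(0)=0\ne\nabla g_1(0)$. The subgradients at $x$ are

$$v=F(x,z):=\nabla g_0(x)+z_1\nabla g_1(x)+z_2\nabla g_2(x),\qquad z\in\partial\|\cdot\|(g(x)). \tag{15}$$

Write $\bar y=\nabla g_0(0)+\bar z\,\nabla g_1(0)$ with $|\bar z|\le1$. Then

$$v-\bar y=(z_1-\bar z)\nabla g_1(0)+J_xF(x,z)x+O(\rho^2),$$

and in particular $z_1-\bar z=O(\rho)$.

Take analytic coordinates $(u,w)$ centred at $0$, with $w=g_1$. The velocity $(\dot u,\dot w)=(u,w)$ corresponds to $\dot x=x+O(\rho^2)$. Since $\nabla g_2(x)=O(\rho)$, it suffices to find a linear combination of velocities of curves satisfying (15) such that

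$$\dot u=u,\qquad|\dot w-w|+|\dot z_1-(z_1-\bar z)|+\rho|\dot z_2|=O(\rho^{4/3}). \tag{16}$$

Write $g_2=\alpha(u)+w\beta(u,w)$, with $\beta(0)=0$. Analyticity gives $u\alpha'(u)=O(|\alpha(u)|)$, and hence

$$u\,\partial_ug_2+w\,\partial_wg_2-g_2=O(|g_2|+\rho|w|). \tag{17}$$

(i) *Suppose $g(x)=0$.* Then $w=0$, and either $u=0$ or $\alpha\equiv0$. So we may scale $u$ with $z$ fixed, and we may move $z$ in the unit disc with $x$ fixed. The disc contains a point $z^*$ with $z_1^*=\bar z$ and

$$|z_2^*-z_2|\le\sqrt{2|z_1-\bar z|}=O(\rho^{1/2}).$$

The vector $(\dot u,\dot w,\dot z)=(u,0,z-z^*)$ satisfies (16).

(ii) *Suppose $g(x)\ne0$.* Then $z=g/\|g\|=(\cos\vartheta,\sin\vartheta)$. For small $\rho$,

$$|z_1-\bar z|\le z_2^2. \tag{18}$$

Indeed, if $|\bar z|=1$, this reads $1-|z_1|\le1-z_1^2$. If $|\bar z|<1$, the left side tends to zero and the right side tends to $1-\bar z^2$.

Move with velocity $(\dot u,\dot w)=(u,w+\eta)$. Then $\dot z=(-z_2,z_1)\dot\vartheta$, and (17) gives

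$$\dot\vartheta=\vartheta_0-\eta\,\frac{z_2-z_1\partial_wg_2}{\|g\|},\qquad \vartheta_0=O(|z_2|+\rho),\qquad \partial_wg_2=O(\rho),$$

where $\vartheta_0$ does not depend on $\eta$.

If $|z_2|\le\rho^{2/3}$, take $\eta=0$. Then $\dot\vartheta=O(\rho^{2/3})$, and (16) follows from (18).

If $|z_2|>\rho^{2/3}$, choose $\eta$ so that $\dot\vartheta=-(z_1-\bar z)/z_2$. Then $\dot z_1=z_1-\bar z$ and $\dot z_2=O(\rho^{1/3})$. By (18), $\dot\vartheta-\vartheta_0=O(|z_2|)$. Since $g_2=O(\rho^2)$,

$$\eta=O(\|g\|)=O(|g_2|/|z_2|)=O(\rho^{4/3}).$$

So (16) holds here as well. □

EXAMPLE 4.1. The pencil

$$A(u,w)=\begin{pmatrix}0&0&u\\0&-w&u\\u&u&-1\end{pmatrix}$$

is the realization from the proof of Theorem 3.2 for $L(u,w)=\operatorname{diag}(0,-w)$ and $R=(1\ \ 1)$. By that proof and Theorem 4.1, its proximal mapping has exact order $1/3$ at the origin. □

Next we show that the cusp construction gives exact orders.

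THEOREM 4.2. *For every rational $p\in(0,1)$, there is a pencil in two variables, with a double top eigenvalue at $0=P(0)$, such that $P$ is $p$-order semismooth at $0$ and has no greater order there.*

*Proof.* Write $1+p=b/a$ in lowest terms. Use the realization of Proposition 3.1 with $m=r=2$, $L=0$, $j=1$ and $N_1=\operatorname{diag}(1,-1)/\sqrt2$. We only have to show that the order $p$ is attained.

Since $N_1$ is diagonal, the pencil is a direct sum of two pencils after a permutation. Each has a simple top eigenvalue at the origin. Thus $f=\max\{f_+,f_-\}$ near $0$, with $f_\pm$ analytic and $\nabla f_\pm(0)=0$.

The matrix $\Gamma(x,f_+(x))$ is diagonal, and its first diagonal entry is zero. Its second is zero exactly when $f_+(x)=f_-(x)$. By (8), this is equivalent to $g_1(x/(1+f_+(x)))=0$. That equation has the form

$$(x_1\chi(x))^a=x_0^b,$$

with $\chi$ analytic and $\chi(0)=1$. As $a$ and $b$ are coprime, its solutions near $0$ form an analytic curve $x(\sigma)=(\sigma^a,\sigma^b+O(\sigma^{b+1}))$, with $\sigma$ real.

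Every subgradient at $x$ is $v=\nabla h(x)$, where $h$ is a convex combination of the active functions among $f_\pm$. Keep $h$ fixed. Off the curve, take $\dot x=x$. On the curve, take

$$\dot x=\sigma x'(\sigma)/a=x+O(\|x\|^{1+p}).$$

In both cases $(\dot x,\nabla^2h(x)\dot x)$ is admissible and equals $(x,v)+O(\|x\|^{1+p})$. Lemma 2.2 applies. □

## 5. Vertices

At a vertex, strong semismoothness can be guaranteed without nondegeneracy.

THEOREM 5.1. *Suppose that the top eigenvalue of $Ld$ is simple for every $d\ne0$. Then, for every realization, $P$ is strongly semismooth at every $\bar y\in\partial f(0)$.*

*Proof.* By (6), $M(\sigma d)/\sigma$ is analytic in $(d,\sigma)$ and equals $Ld$ at $\sigma=0$. Its top eigenvalue is therefore analytic near $\{\|d\|=1\}\times\{0\}$. Let $G(d,\sigma)$ be the gradient of this eigenvalue in $d$. Then $\nabla f(\sigma d)=G(d,\sigma)$ for small $\sigma>0$.

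We claim that, whenever $\|d\|=1$ and $G(d,0)$ is close to $\bar y$, there is $d^*$ with

$$G(d^*,0)=\bar y,\qquad\|d-d^*\|=O(\|G(d,0)-\bar y\|). \tag{19}$$

By compactness, it suffices to consider $d$ near a unit vector $d_0$ with $G(d_0,0)=\bar y$. Let $z$ be a unit top eigenvector of $Ld_0$, and put $W=\lambda_{\max}(Ld_0)I-Ld_0$. The Hessian of $\lambda_{\max}\circ L$ at $d_0$ is the form

$$h\mapsto2\langle(Lh)z,\,W^\dagger(Lh)z\rangle .$$

Its null space is $E=\{h:(Lh)z\in\mathbb Rz\}$, which contains $d_0$. Let $d^*$ be the projection of $d$ onto $E$. Then $z$ is a top eigenvector of $Ld^*$, so $G(d^*,0)=L^*(zz^T)=\bar y$. The Hessians near $d_0$ are uniformly positive definite on $E^\perp$. Hence $\langle G(d,0)-\bar y,d-d^*\rangle\ge c\|d-d^*\|^2$, which proves (19).

We now apply Lemma 2.2. If $x=0$, then $(0,v-\bar y)$ is admissible because $\partial f(0)$ is convex. Otherwise write $x=\sigma d$ with $\sigma=\|x\|$. Then $G(d,0)-\bar y=O(\rho)$, so $d-d^*=O(\rho)$. Moving $(d,\sigma)$ with velocity $(d-d^*,\sigma)$ gives

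$$\dot x=x+\sigma(d-d^*)=x+O(\rho^2),$$
$$\dot v=G(d,\sigma)-G(d^*,0)+O(\rho^2)=v-\bar y+O(\rho^2).\qquad\square$$

EXAMPLE 5.1. The mapping $Ld=\begin{pmatrix}0&d^T\\d&0\end{pmatrix}\in S^{m+1}$ is degenerate for $m\ge2$, and $\omega(L)=1$ by Theorem 5.1.

By contrast, let $m\ge3$, and let $L$ take diagonal values with $\mathcal U=\{0\}$. Then $\partial f(0)$ is an $m$-dimensional polytope. Let $e$ expose one of its edges. The space $E(e)$ has dimension $m-1\ge2$. The space $K(e)$ is a coordinate subspace of dimension at least two, so $\mathcal N(e)$ contains a nonzero off-diagonal matrix. Proposition 3.1 gives $\omega(L)=0$. □

## 6. Dependence on the Matrix Size

Let $\omega_{m,n}$ be the supremum of those $p\in(0,1]$ such that $P$ is $p$-order semismooth everywhere for every pencil of size $n$ in $m$ variables. In the examples of [5], the number of variables grows with the size and the order decays exponentially. For fixed $m\ge2$, the decay turns out to be polynomial.

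We use quantifier elimination in the following form [3, Theorem 14.16]. A subset of $\mathbb R^2$ defined with $k$ existential quantifiers and polynomials of degree at most $d\ge2$ has a quantifier-free description by polynomials of degree $d^{O(k)}$. Degree bounds were applied to convergence exponents of the semidefinite central path in [2].

THEOREM 6.1. *There is an absolute constant $c$ such that, for $m\ge2$ and $n\ge8m^2$,*

$$n^{-cm}\le\omega_{m,n}\le(8m^2/n)^{m-1}.$$

*In particular, $\omega_{m,n}=n^{-\Theta(m)}$ for $m\ge2$ and $n\ge8m^3$.*

*Proof. Upper bound.* Apply Proposition 3.1 with $L=0$, $r=m$, $j=m-1$, $a=\lfloor n/(4m^2)\rfloor$ and $b=a+1$. The size is at most $4m^2a\le n$, and the order is at most $a^{-(m-1)}\le(8m^2/n)^{m-1}$. Adding a diagonal block $-I$ brings the size to $n$ without changing $f$ near $0$.

*Lower bound.* Fix any pencil and any $\bar y$, and write $W=tI-A(x)$. For $s\ne0$, the function

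$$t+\tfrac12\|x-y\|^2-s^2\log\det W,\qquad W\succ0,$$

has compact sublevel sets and a positive definite Hessian in $(x,t)$. Let $\tilde P(y,s)$ be the $x$-part of its minimizer, and put $\tilde P(y,0)=P(y)$. With $Z=s^2W^{-1}$, the optimality conditions are

$$\operatorname{tr}Z=1,\qquad\mathcal A^*Z=y-x. \tag{20}$$

We first show that $\tilde P$ is Lipschitz. Since $\langle Z,W\rangle=ns^2$, the vector $y-x$ is an $ns^2$-subgradient of $f$ at $x$. Adding the subgradient inequality at $P(y)$ gives $\|\tilde P(y,s)-P(y)\|^2\le ns^2$. For $s\ne0$, differentiate (20) in a direction $(\dot y,\dot s)$ and put $H=sW^{-1/2}\dot WW^{-1/2}$. Then

$$\langle\dot x-\dot y,\dot x\rangle=\langle\dot Z,\dot W\rangle=2\dot s\operatorname{tr}H-\operatorname{tr}H^2\le n\dot s^2 .$$

So $\|\dot x\|\le\|\dot y\|+\sqrt n\,|\dot s|$, as required.

For $\rho>0$, let $\psi(\rho)$ be the supremum of

$$\|\tilde P(y,s)-P(\bar y)-J\tilde P(y,s)(y-\bar y,s)\| \tag{21}$$

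over $s\ne0$ and $\|(y-\bar y,s)\|\le\rho$. The mapping $\tilde P$ is Lipschitz and semialgebraic, hence semismooth. Thus $\psi(\rho)=o(\rho)$.

With $\pi=\det W$, conditions (20) become

$$\pi=s^2\partial_t\pi,\qquad \pi\cdot(x-y)=s^2\nabla_x\pi .$$

Their derivatives in the direction $(y-\bar y,s)$ determine $(\dot x,\dot t)$ uniquely, because the Hessian is nonsingular. The condition $W\succ0$ is expressed by leading principal minors.

Let $\Sigma$ be the set of pairs $(\rho,\eta)$, with $\rho>0$ and $\eta\ge0$, for which (21) is at least $\eta$ at some such $(y,s)$. It is defined by polynomials of degree at most $n+1$, with existential quantifiers over the $3m+3$ variables $y,x,\dot x,s,t,\dot t$. So it has a quantifier-free description of degree at most $D\le n^{cm}$.

The graph of $\psi$ lies in the boundary of $\Sigma$. Hence one nonzero polynomial of degree at most $D$ vanishes at $(\rho,\psi(\rho))$ for all small $\rho$. Unless $\psi$ vanishes near zero, its Puiseux expansion gives $\psi(\rho)\sim c'\rho^\theta$ with $c'>0$ and $\theta>1$. Two distinct monomials of the polynomial must have the same order along the graph. So $\theta$ is rational with denominator at most $D$. In either case,

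$$\psi(\rho)=O(\rho^{1+1/D}).$$

Finally, let $P$ be differentiable at $\bar y+h$, with $h$ small. For $s\ne0$, the mapping

$$\zeta_s(\lambda)=\big(\tilde P(\bar y+\lambda h,\lambda s)-P(\bar y)\big)/\lambda$$

is Lipschitz on $[1/2,1]$ with constant $4\psi(\|(h,s)\|)$. Letting $s\to0$ shows that $\zeta_0$ has Lipschitz constant $O(\|h\|^{1+1/D})$. Since

$$-\zeta_0'(1)=P(\bar y+h)-P(\bar y)-JP(\bar y+h)h,$$

the mapping $P$ is $1/D$-order semismooth at $\bar y$.

For the last assertion, note that $8m^2/n\le n^{-1/6}$ when $m\ge2$ and $n\ge8m^3$. □
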